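# Near-Unanimity and SAT-Solvers with Random Branching and Frequent Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

A clause-learning SAT-solver with random branching is known to need only a polynomial expected number of restarts on the direct encoding of a constraint problem that is refuted by a fixed level of local consistency. In this paper we ask when the same solver will *find a solution*. We consider solvers that allow at most $n^{1-\varepsilon}$ conflicts between restarts, where $n$ is the number of variables and $\varepsilon>0$ is fixed. We show that such a solver handles all instances over a finite constraint language with a polynomial expected number of conflicts if and only if the language has a near-unanimity polymorphism. Every other finite language has satisfiable instances of bounded tree-width that need $2^{n^{\Omega(1)}}$ restarts, whichever implied clause is learned at each conflict. We then classify the minor-closed classes of constraint graphs. For binary instances with a fixed domain bound of at least 8, such a solver, using DECISION learning and restarting after every conflict, is polynomial if and only if the class excludes some caterpillar.

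## 1. Introduction

A central aim in the study of SAT-solvers is to explain why they do well on problems whose structure they were never told about. Atserias, Fichte, and Thurley (2011) showed that clause learning with random branching and frequent restarts quickly refutes any formula with a resolution refutation of bounded width. Jeavons and Petke (2012) carried this analysis over to constraint problems. If $k$-consistency refutes an instance with $n$ variables and domain size $d$, then their *standard randomised* solver, with DECISION learning, refutes its direct encoding in $O(n^{2k}d^{2k})$ expected restarts.

That theorem concerns unsatisfiable instances. In the discussion following it, Jeavons and Petke state that the solver therefore decides satisfiability within such bounds for all instances of bounded tree-width, and for all languages of bounded width. One can certainly guess "satisfiable" after a time-out, or assemble a solution from repeated time-limited calls (cf. Atserias et al., 2011). But does the solver itself halt in polynomial time when there is a solution to find?

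In this paper we show that in general it does not, so both statements fail if they are read as bounds on the solver's running time. For solvers that allow at most $n^{1-\varepsilon}$ conflicts between restarts, the finite languages that can be solved in polynomial expected time are exactly those with a near-unanimity polymorphism (Theorem 3 and Corollary 1; we measure time in conflicts). The lower bound holds for every sound learning scheme, and Horn instances show that the limit $n^{1-\varepsilon}$ cannot be raised to $n+1$. For DECISION learning with a restart after every conflict we also classify minor-closed classes of constraint graphs (Theorem 4). Here even tree-width 1 with domain size 8 is hard.

Earlier lower bounds for randomised search on satisfiable formulas lead the solver into a subformula that is hard for resolution (Alekhnovich, Hirsch, & Itsykson, 2005; Li, Fleming, Vinyals, Pitassi, & Ganesh, 2020). Bounded tree-width rules this out. Our approach is closer to that of Kučera and Savický (2020), who gave particular Horn and q-Horn formulas that need exponentially many implied clauses to make unit propagation complete. We prove an average-case form of this incompleteness for every finite language without a near-unanimity polymorphism. We then amplify it, using the observation that a solver loses its solutions to independent components when it erases assignments (Pipatsrisawat & Darwiche, 2007).

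## 2. Preliminaries

### 2.1 Constraint Languages and Consistency

An instance $P$ of the constraint satisfaction problem (CSP) has $n$ variables, each with a non-empty domain of size at most $d$, and a set of constraints. Its *constraint graph* joins two variables when they share a constraint. The tree-width of $P$ is the tree-width of this graph. A partial assignment is *extendable* if it extends to a solution.

A *$k$-strategy* is a non-empty family $H$ of partial assignments, each on at most $k+1$ variables and violating no constraint, with two properties. It is closed under restriction, and each member on at most $k$ variables can be extended within $H$ to any further variable. The *$k$-consistency closure* is the union of all $k$-strategies.

**Definition 1** *An instance has* **strict width** *$k$ if a partial assignment is extendable whenever all its restrictions to at most $k+1$ variables lie in the $k$-consistency closure.*

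A *constraint language* $\Gamma$ is a set of relations over a set $D$ of size $d$. In an instance of $\mathrm{CSP}(\Gamma)$ all domains are $D$ and all relations come from $\Gamma$. Scopes may repeat variables. We do not assume that $\Gamma$ contains equality or constants.

A *polymorphism* is an operation on $D$ which, applied coordinatewise, preserves every relation of $\Gamma$. An operation $f$ is *idempotent* if $f(x,\ldots,x)=x$. It is a *near-unanimity* operation if it has arity at least 3 and returns $x$ whenever at most one argument differs from $x$.

**Lemma 1** *(Feder & Vardi, 1998; Jeavons, Cohen, & Cooper, 1998) If $\Gamma$ has a near-unanimity polymorphism of arity $k+1$, and its relations have arity at most $k$, then every instance of $\mathrm{CSP}(\Gamma)$ has strict width $k$.*

Dummy arguments can be added to a near-unanimity operation, so Lemma 1 applies to every finite language with such a polymorphism.

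### 2.2 The Encoding and the Solver

The *direct encoding* of $P$ has a Boolean variable $x_{va}$ for each variable $v$ and value $a$. We say that $x_{va}$ and $\neg x_{va}$ are literals *on* $v$. The clauses are the at-least-one clauses $\bigvee_a x_{va}$, the at-most-one clauses $\neg x_{va}\vee\neg x_{vb}$ for $a\ne b$, and one negative clause for each assignment forbidden by a constraint. We identify models with solutions, and call a clause *implied* if every solution satisfies it.

The **standard randomised solver** of Jeavons and Petke (2012) keeps a database of clauses, initially the direct encoding, and a *state*, which is a sequence of literals. It extends the state by unit propagation for as long as possible. If no clause is falsified, it makes a *decision*, setting a uniformly random unassigned Boolean variable to true. It halts with a solution when all clauses are satisfied, and at that point all Boolean variables are assigned.

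A falsified clause is a *conflict*. If no decision has been made, the solver reports unsatisfiability. Otherwise it learns an *asserting* clause: an implied clause that is falsified by the state, with exactly one literal falsified at or after the last decision. Under the DECISION scheme this clause consists of negated decisions. The solver then either *restarts*, emptying the state, or reverses the latest unreversed decision that contributed to the conflict and erases what followed it.

An *attempt* is a maximal part of the run containing no restart. The solver has *restart interval* at most $r$ if no attempt contains more than $r$ conflicts.

### 2.3 Algebraic Results

Let $\mathbf D$ be the algebra on $D$ whose operations are the idempotent polymorphisms of $\Gamma$, and let $\mathcal V$ be the variety it generates. We need three published results.

**Lemma 2** *Let $\Gamma$ be finite.*

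1. *(Barto, 2013) If $\mathcal V$ is congruence distributive, then $\Gamma$ has a near-unanimity polymorphism.*
2. *(Hobby & McKenzie, 1988; Szendrei, 1992; Valeriote, 2009) If $\mathcal V$ is not congruence meet-semidistributive, then some subalgebra of $\mathbf D$ has a homomorphic image with more than one element that is a reduct of a module.*
3. *(Dent, Kearnes, & Szendrei, 2012) Take a set of identities, including idempotence, satisfied by some operations of $\mathbf D$. For each identity $t(w_1,\ldots,w_k)=x$ in the set, where the $w_i$ are variables, add identities saying that $t$ is independent of every position $i$ with $w_i\neq x$. If the enlarged set implies $x=y$, then $\mathcal V$ is congruence modular.*

## 3. Strict Width and SAT-Solvers

We first show that strict width is sufficient. The count of asserting clauses below follows Atserias et al. (2011) and Jeavons and Petke (2012). The additional point is that conflicts eventually cease altogether.

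**Theorem 1** *Fix $k$. On any instance of strict width $k$, satisfiable or not, a standard randomised solver makes $O((nd)^{2k+2})$ restarts in expectation, whatever its restart policy.*

*Proof.* Let $N\le nd$ be the number of Boolean variables. For a partial assignment $g$, let $U(g)$ be the set of literals obtained from the literals $x_{vg(v)}$ by unit propagation on the current database. If this gives a conflict, let $U(g)$ contain all $2N$ literals. The set $U(g)$ can only grow when $g$ or the database grows. Call the database *settled* if no sequence of at most $k+1$ decisions from the empty state leads to a conflict.

Suppose the database is settled, and let $H$ consist of those $g$ on at most $k+1$ variables for which $U(g)$ has no conflict. Then $H$ is non-empty and closed under restriction, and its members violate no constraint. Moreover,

$$g\in H,\quad |Dom(g)|\le k,\quad v\notin Dom(g),\quad \neg x_{va}\notin U(g)\quad\Longrightarrow\quad g\cup\{v\mapsto a\}\in H. \tag{1}$$

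To see this, decide the literals of $g$ and then $x_{va}$, skipping any that are already true. The at-least-one clause for $v$ ensures that (1) applies for some $a$. Hence $H$ is a $k$-strategy.

Now consider an attempt begun with this database. We claim that its decisions always form a partial assignment $f$ whose restrictions to at most $k+1$ variables lie in $H$. Indeed, a new decision $x_{va}$ is unassigned in $U(f)$. So $v\notin Dom(f)$, and $\neg x_{va}\notin U(g)$ for every restriction $g$ of $f$, and (1) preserves the claim. By strict width $f$ is always extendable, so the attempt finds a solution without any conflict.

Suppose instead that the database is not settled. Either the solver halts without a decision, or with probability at least $N^{-(k+1)}$ it makes at most $k$ decisions, forming some $g$, followed by one that causes a conflict. The asserting clause it learns has one literal unassigned in $U(g)$ and all others false there, so $U(g)$ grows. The sum of $|U(g)|$ over all $g$ on at most $k$ variables is at most $2N(N+1)^k$. Hence the expected number of attempts begun with an unsettled database is $O(N^{2k+2})$. □

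## 4. Traps and SAT-Solvers

Our lower bounds apply to a larger class of solvers. We use the word *pick* for a literal that may be chosen as a decision. The picks may be either the positive literals, as above, or all literals, which gives the random polarity used by Atserias et al. (2011). Sections 4 and 5 apply to both choices.

**Definition 2** *A* **liberal solver** *uses unit propagation as above, and chooses each decision uniformly among the unassigned picks. At a conflict it adds any one implied clause, and may delete learned clauses. It then either restarts, or erases some decision and everything after it. In the latter case it may append one arbitrary unassigned literal, which does not count as a decision.*

Every standard randomised solver is liberal, and so is its variant with backjumping.

Given a satisfiable instance and an ordering of its picks, the *greedy process* examines the picks in turn. It *accepts* a pick if some solution satisfies it together with all picks accepted so far, and *rejects* it otherwise. A set $\Sigma$ of implied clauses *covers* the ordering if, for every rejected pick $p$, unit propagation on $\Sigma$ derives $\neg p$ from the picks accepted before $p$.

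**Definition 3** *A* **trap** *is a sequence of satisfiable instances $Q_m$ of bounded domain size, with constants $c\geq1$ and $0<\gamma\le1$, such that for all large $m$:*

1. *the direct encoding of $Q_m$ has at most $m^c$ clauses;*
2. *every set $\Sigma$ of at most $2^{\gamma m}$ implied clauses fails to cover at least a fraction $m^{-c}$ of the orderings.*

*For a* **negative trap** *we require condition 2 only when $\Sigma$ consists of negative clauses and at-least-one clauses.*

**Theorem 2** *For every trap and every $0<\varepsilon<1$ there are an integer $K$ and a constant $\delta>0$ with the following property. Let $P_m$ be the disjoint union of $m^K$ copies of $Q_m$, with $n$ variables in all. For large $m$, with probability at least $1-2^{-n^\delta}$, a liberal solver with restart interval at most $n^{1-\varepsilon}$ finds no solution of $P_m$ before making $2^{n^\delta}$ restarts. The same holds for a negative trap if the solver learns only negative clauses.*

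*Proof.* Choose $K\ge(2c+2)/\varepsilon$. Put $M=m^K$ and $r=\lfloor n^{1-\varepsilon}\rfloor$, and let $N$ be the number of picks of $P_m$. Since $n\le m^{K+c}$, we have $r\le m^{K-c-1}$. We bound the probability that one attempt succeeds, given any history that leaves a database of at most $2^{\gamma m}$ clauses at its start.

For every implied clause $C$ there is a copy $j$ such that the part $C_j$ of $C$ in that copy is implied. Otherwise we could combine solutions of the copies to falsify $C$. Fix one such copy as the *home* of $C$. Let $\Sigma_j$ consist of the parts $C_j$ of the clauses with home $j$ in the starting database. Call a copy *spoiled* if it is the home of a clause learned during the attempt, or contains an appended literal. At most $2r$ copies are spoiled.

The conflicts divide the attempt into at most $r+1$ phases. Give phase $i$ its own infinite sequence $\omega_i$ of independent uniform picks. The solver makes each decision by reading on in $\omega_i$ until it meets an unassigned pick, which gives the correct distribution. Except with probability at most $(r+1)Ne^{-N}$, the first $N^2$ entries of every $\omega_i$ contain all picks. Consider an outcome in which they do, and in which the attempt ends with a solution $\sigma$.

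Keep a *record* of the entries read. When a decision is erased, delete from the record the entry that produced it and all later entries. At the end, append what remains of the first $N^2$ entries of the current sequence, regarding these as read in the final state. The record then contains every pick, and is a concatenation of prefixes of $\omega_0,\ldots,\omega_r$ of lengths at most $N^2$. Each of its entries was read at an initial segment of the final state. Let $\pi_j$ order the picks of copy $j$ by first occurrence in the record.

We claim that $\Sigma_j$ covers $\pi_j$ for every unspoiled copy $j$. Suppose a clause $C$ propagated a literal of copy $j$ in the final state. This is the only literal of $C$ true in $\sigma$, so the home of $C$ is $j$, and $C_j\in\Sigma_j$. Hence every literal of copy $j$ in an initial segment of the final state follows, by unit propagation on $\Sigma_j$, from the decisions of copy $j$ in that segment.

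We now show by induction along $\pi_j$ that the greedy process accepts exactly the picks true in $\sigma$. A true pick is accepted, with $\sigma$ as witness. A false pick $p$ was skipped at its first occurrence in the record, so $\neg p$ was already in the state. The decisions of copy $j$ in that state precede $p$ in $\pi_j$ and were accepted. Thus $\Sigma_j$ derives $\neg p$ from earlier accepted picks, and $p$ is rejected. This proves the claim.

Finally we take a union bound over the prefix lengths and over sets of $2r$ copies containing the spoiled ones. For *fixed* lengths, the concatenated prefixes, followed by one further independent infinite sequence, consist of independent uniform picks. The orderings they induce on the copies are therefore independent and uniform. Hence the attempt succeeds with probability at most

$$(r+1)Ne^{-N}+(N^2+1)^{r+1}M^{2r}(1-m^{-c})^{M-2r}.$$

The logarithm of the second term is at most $-m^{K-c}+O(m^{K-c-1}\log m)$. Since $K-c\ge2$ and $N\ge m^K$, the sum is at most $2^{-2m}$ for large $m$.

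During the first $\lceil2^{\gamma m/2}\rceil$ attempts the database has at most $2^{\gamma m}$ clauses. So the probability that any of these attempts succeeds is at most $2^{-m}$, and we may take $\delta=1/(2K+2c)$. If only negative clauses are learned, then each $\Sigma_j$ has the form required for a negative trap. □

All our traps are analysed in the same way. We designate a constant number $s$ of picks as *special*. Every other pick receives an independent uniform *time* in $[0,1]$, and these picks are ordered by time. A pick is *early* if its time is below a stated threshold.

**Definition 4** *Let $\eta$ be an assignment to a set $W$ of variables, and let $\rho$ be a set of picks on variables outside $W$ that is satisfied by some solution. A clause* **guards** *$(\rho,\eta)$ if its literals on $W$ are false under $\eta$, and its other literals are false in every solution satisfying $\rho$.*

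**Lemma 3** *Let $\Sigma$ be a set of implied clauses of a satisfiable instance with $N$ picks.*

1. *Suppose that, with probability at least $1/2$ over the times, the special picks can be inserted to give an ordering not covered by $\Sigma$. Then $\Sigma$ fails to cover at least a fraction $N^{-s}/2$ of all orderings.*
2. *If unit propagation on $\Sigma$ from $\rho$ derives a literal on $W$ that is false under $\eta$, then some clause of $\Sigma$ guards $(\rho,\eta)$.*

*Proof.* For part 1, all orderings of the non-special picks have the same number of completions, and this number is at most $N^s$.

For part 2, take the clause that propagates the first such literal. Each of its other literals negates a literal obtained earlier. That earlier literal holds in every solution satisfying $\rho$, and if it is on $W$ then it is true under $\eta$. □

## 5. Near-Unanimity and SAT-Solvers

**Theorem 3** *Let $\Gamma$ be a finite constraint language, and let $0<\varepsilon<1$.*

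1. *If $\Gamma$ has a near-unanimity polymorphism, then every standard randomised solver makes a polynomial expected number of restarts on the instances of $\mathrm{CSP}(\Gamma)$.*
2. *Otherwise, for some $\delta>0$, there are satisfiable instances of $\mathrm{CSP}(\Gamma)$ of bounded tree-width, with $n$ arbitrarily large, on which every liberal solver with restart interval at most $n^{1-\varepsilon}$ needs at least $2^{n^\delta}$ restarts with probability at least $1-2^{-n^\delta}$.*

We prove part 2 in three lemmas. The first finds one of two gadgets in $\Gamma$, and the other two build traps from these gadgets.

A *gadget* is an instance of $\mathrm{CSP}(\Gamma)$ with $d$ distinguished variables, called *anchors*, one for each value in $D$. A solution is *anchored* if each anchor takes its own value. A gadget also has some distinct non-anchor variables called *terminals*. Its remaining variables are *internal*.

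**Definition 5** *An* **adder** *is a gadget with three terminals, whose values in the anchored solutions form the relation*

$$\{(u,v,w)\in B^3\mid h(u)+h(v)=h(w)\},$$

*where $B\subseteq D$ and $h$ maps $B$ onto a non-trivial abelian group $A$.*

**Definition 6** *Consider a gadget whose terminals are a left tuple, a right tuple of the same length, and one control variable. Let $E_e$ be the set of pairs (left, right) occurring in anchored solutions with control value $e$, and let $L=\{e\mid E_e\ne\emptyset\}$. The gadget is a* **switch** *if there are tuples $\alpha,\beta$ and values $a,b\in L$ such that:*

1. *$(\alpha,\alpha),(\beta,\beta)\in E_e$ for every $e\in L$;*
2. *$(\alpha,\beta),(\beta,\alpha)\in E_b$;*
3. *there is no directed path from $\alpha$ to $\beta$ in $E_a$.*

**Example 1** *The Horn constraints $l\wedge p\to q$ and $l\wedge q\to p$ form a switch with control $l$, where $a=1$, $b=0$, $\alpha=0$ and $\beta=1$.*

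**Lemma 4** *A finite language with no near-unanimity polymorphism has an adder or a switch.*

*Proof.* We use the indicator instance of order $k$ (Jeavons, Cohen, & Gyssens, 1997). Its variables are the elements of $D^k$. For each relation $R\in\Gamma$, and each matrix whose $k$ rows lie in $R$, it imposes $R$ on the columns. With the constant tuples as anchors, its anchored solutions are the $k$-ary idempotent polymorphisms.

A modular meet-semidistributive lattice is distributive. By Lemma 2(1), $\mathcal V$ therefore fails to be congruence meet-semidistributive or fails to be congruence modular.

In the first case, Lemma 2(2) gives a subalgebra $B$ and a homomorphism $h$ from $B$ onto a reduct of a non-trivial module $A$. Module term operations are additive, so the relation $R$ in Definition 5 is preserved by all idempotent polymorphisms. List its tuples as the rows of a matrix. The three columns are distinct and non-constant. With these as terminals, the indicator instance of order $|R|$ is an adder.

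In the second case, take the indicator instance of order 6. As $(u,v)$ ranges over the pairs with $u\ne v$, let the variables $(u,v,u,v,u,v)$ form the left tuple, and let the variables $(u,v,u,v,v,u)$ form the right tuple. Call the variables $(u,u,v,v,v,v)$ *candidates*. All these variables are distinct. In an anchored solution each of the two tuples is the table of a binary idempotent polymorphism. Write $\mathbf x,\mathbf y$ for the tables of the two projections.

Given an anchored solution $t$, we can change it in two ways without changing any candidate. First, exchanging its last two arguments exchanges the left and right tuples. Second, put $g(u,v)=t(u,u,v,v,v,v)$, and let $f$ be any binary idempotent polymorphism. Then

$$(w_1,\ldots,w_6)\mapsto g(f(w_1,w_2),f(w_3,w_4))$$

is an anchored solution in which both tuples are the table of $f$.

Now identify the candidates with anchors one at a time, identifying $(u,u,v,v,v,v)$ with the anchor for $u$. Let $E^j$ be the set of pairs (left, right) in anchored solutions after $j$ identifications. The fifth projection shows that $(\mathbf x,\mathbf y)\in E^0$. After all identifications, a path from $\mathbf x$ to $\mathbf y$ would give idempotent polymorphisms $t_1,\ldots,t_\ell$ satisfying

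$$t_i(x,x,y,y,y,y)=x,\qquad t_i(x,y,x,y,y,x)=t_{i+1}(x,y,x,y,x,y),$$
$$t_1(x,y,x,y,x,y)=x,\qquad t_\ell(x,y,x,y,y,x)=y.$$

The rule in Lemma 2(3), applied to the first identity, makes every $t_i$ independent of its last four positions. The other identities then give $x=y$. Since $\mathcal V$ is not congruence modular, there is no such path.

Hence, for some $j$, there is a path from $\mathbf x$ to $\mathbf y$ in $E^{j-1}$ but none in $E^j$. Take the instance after $j-1$ identifications, with the $j$-th candidate as control, and let $a$ be the first entry of that candidate. Then $E_a=E^j$, and the first projection shows that $a\in L$. Some edge $(\alpha,\beta)$ of the path has no $E_a$-path from $\alpha$ to $\beta$, and this edge lies in $E_b$ for some $b$. The two changes described above give conditions 1 and 2 of Definition 6. □

In the next two constructions all copies of the gadget within $Q_m$ share their anchors, and each copy has its own internal variables.

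**Lemma 5** *If $\Gamma$ has an adder, then $\mathrm{CSP}(\Gamma)$ contains a trap of bounded tree-width.*

*Proof.* For each $g\in A$ fix $u(g)\in B$ with $h(u(g))=g$, and let $o$ be the anchor for $u(0)$. The instance $Q_m$ contains a cycle of adders, on

$$(q_{i-1},l_i,q_i)\quad(1\le i\le m)\qquad\text{and}\qquad(q_0,z,q_m).$$

It also has adders on $(l_i,o,l_{ij})$ for $1\le i\le m$ and $1\le j\le m^{2d+1}$. For fixed $i$, the variables $l_{ij}$ and the internal variables of these adders form the $i$-th *cloud*. Deleting the anchors and $q_0$ leaves gadgets of constant size joined in a tree, so the tree-width is bounded.

Let $W$ consist of $z$ and the internal variables of its adder. The special picks are those giving each anchor its own value, and the picks $x_{z,u(g)}$ for $g\in A$. A pick is early if its time is below $m^{-2}$.

Let $\rho$ be the set accepted by the greedy process on the special anchor picks followed by the early cloud picks. Let $g_i$ be the value of $h(l_i)$ if this is the same in all solutions satisfying $\rho$, and leave $g_i$ undefined otherwise. Any values in $B$ for the $l_i$ can be completed on the cycle. So $g_i$ depends only on the times in cloud $i$, and the $g_i$ are independent.

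For each $g\in A$, with probability at least some constant $\kappa>0$, the first pick of cloud $i$ has the form $x_{l_{ij},u(g)}$. In that event $g_i$ is $g$ or undefined. Hence

$$\Pr[g_i\in A']\le1-\kappa\quad\text{for every proper subset }A'\text{ of }A. \tag{2}$$

Call an outcome *good* if every $g_i$ is defined and all early picks lie in clouds. If all $d$ positive picks on some $l_{ij}$ are early, then one of them is accepted, and $g_i$ is defined. So $g_i$ is undefined with probability at most $(1-m^{-2d})^{m^{2d+1}}\le e^{-m}$. Only $O(m)$ picks lie outside the clouds, so an outcome is good with probability $1-O(1/m)$.

For each $g\in A$, fix an assignment $\eta_g$ to $W$ taken from an anchored solution of the adder with terminal values $(u(0),u(g),u(g))$. In a good outcome, choose $g\ne g_1+\cdots+g_m$. Insert the special anchor picks first, $x_{z,u(g)}$ immediately after the early picks, and the other special picks last. The pick $x_{z,u(g)}$ is rejected. If $\Sigma$ covers this ordering, then by Lemma 3(2) some $C\in\Sigma$ guards $(\rho,\eta_g)$.

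Now fix an implied clause $C$ and an element $g$ such that $C$ guards $(\rho,\eta_g)$ in some good outcome. Let $A_i$ be the non-empty set of values of $g_i$ in all such outcomes. We claim that $g\notin A_1+\cdots+A_m$.

Suppose that $g=a_1+\cdots+a_m$, where $a_i\in A_i$ is witnessed by an outcome with accepted set $\rho_i$. Give $q_i$ the value $u(a_1+\cdots+a_i)$, for $0\le i\le m$. For each $i\geq1$, some solution $\sigma_i$ satisfies $\rho_i$ and gives $q_{i-1},q_i$ these values. Indeed, in any solution satisfying $\rho_i$ we may add a common group element to all $h(q_j)$, use the representatives given by $u$, and choose the internal variables of the cycle afresh.

Take the values of $l_i$, of cloud $i$, and of the internal variables of the adder on $(q_{i-1},l_i,q_i)$ from $\sigma_i$. Use $\eta_g$ on $W$, and give the anchors their own values. This is a solution, and by Definition 4 it falsifies every literal of $C$. This contradiction proves the claim.

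It follows that no $A_i$ equals $A$. By (2) and independence, the probability of a good outcome in which $C$ guards $(\rho,\eta_g)$ is at most $(1-\kappa)^m$. Choose $0<\gamma\le 1$ with $2^\gamma(1-\kappa)<1$, and sum over the at most $d\,2^{\gamma m}$ pairs $(C,g)$. With probability $1-o(1)$ our ordering is not covered, and Lemma 3(1) completes the proof. □

The next construction is related to the cycle of conditional equalities used by Kučera and Savický (2020). A general switch brings an extra difficulty: an internal variable might record whether its two tuples differ, and one clause could then test all these variables. We avoid this by placing switches in series in pairs.

**Lemma 6** *If $\Gamma$ has a switch, then $\mathrm{CSP}(\Gamma)$ contains a trap of bounded tree-width.*

*Proof.* A *heavy switch* is obtained by replacing the control by $m^4$ *twins*, and imposing each constraint on the control once for each twin. A *link* between two tuples consists of $m^3$ heavy switches with these as their left and right tuples. A *branch* consists of two links in series, meeting at a new middle tuple.

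The instance $Q_m$ has tuples $q_{-1},q_0,\ldots,q_{m+1}$. For $1\le i\le m$, *layer* $i$ consists of $m$ branches from $q_{i-1}$ to $q_i$. There are also two ordinary switches, from $q_{-1}$ to $q_0$ and from $q_m$ to $q_{m+1}$, with a common control $z$. Apart from the anchors and $z$ this is a series-parallel network of switches, and each twin is adjacent only to non-twin variables of its own switch. So the tree-width is bounded.

Let $W$ consist of $z$ and the internal variables of the two ordinary switches. The *opening* consists of the positive picks that give the anchors their own values, set $q_{-1}=\alpha$, and set $q_{m+1}=\beta$. The special picks are the opening and $x_{za}$. A pick is early if its time is below $\tau=1/(16dm^7)$. Call an outcome *good* if:

- every early pick is on a twin;
- no heavy switch has two early picks on its twins;
- every layer has a branch in which both links have an early pick $x_{va}$ with $v$ a twin.

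There are $2m^5$ heavy switches. The first condition fails with probability $O(m^5\tau)$, and the second with probability $O(m^5(m^4\tau)^2)=O(1/m)$. Each link independently has an early pick of the required form with probability at least $1-e^{-1/(16d)}$, so the third fails with probability $me^{-\Omega(m)}$. Thus an outcome is good with probability $1-o(1)$.

Fix one anchored solution of the switch for each triple (left, control, right) listed in conditions 1 and 2 of Definition 6. Suppose we label each tuple of $Q_m$ by $\alpha$ or $\beta$, and give $z$ and each heavy switch a control value in $L$, so that every switch with different labels at its ends has control value $b$. The fixed solutions then determine a solution of $Q_m$, in which all twins of a switch take its control value.

Consider a good outcome. If a heavy switch has an early pick that is satisfied by some value in $L$, give it such a control value. Give the value $b$ to all other heavy switches and to $z$. Label $q_{-1}$ by $\alpha$ and $q_{m+1}$ by $\beta$. Labelling all remaining tuples by $\alpha$ gives a solution $\sigma_\alpha$, and labelling them all by $\beta$ gives a solution $\sigma_\beta$.

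Insert the opening first, and $x_{za}$ immediately after the early picks. Let $\rho$ be the set of picks accepted before $x_{za}$. In an anchored solution every twin takes a value in $L$. Hence $\rho$ consists of the opening and the early picks that are satisfied by a value in $L$, and both $\sigma_\alpha$ and $\sigma_\beta$ satisfy $\rho$. A solution satisfying $\rho$ and $x_{za}$ would give an $E_a$-path from $\alpha$ to $\beta$, by the third condition above. So $x_{za}$ is rejected.

Let $\eta$ assign $W$ according to the fixed solutions for $(\alpha,a,\alpha)$ on the first ordinary switch and $(\beta,a,\beta)$ on the second. If $\Sigma$ covers our ordering, then by Lemma 3(2) some $C\in\Sigma$ guards $(\rho,\eta)$.

The *private* variables of a branch are its middle tuple, internal variables and twins. Their *crossing values* are given by the fixed solutions for $(\alpha,b,\beta)$ on the first link and $(\beta,b,\beta)$ on the second. A clause *marks* a branch if it has a literal on a private variable that is true under the crossing values. This notion does not depend on the times. A branch is *silent* if none of its twins has an early pick. We make two claims about an implied clause $C$ that guards $(\rho,\eta)$ in a good outcome.

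First, $C$ marks a branch in every layer. Suppose it marks none in layer $i$. Use $\sigma_\alpha$ on the anchors, on $q_{-1},\ldots,q_{i-1}$ and on the earlier layers. Use $\sigma_\beta$ on $q_i,\ldots,q_{m+1}$ and on the later layers. Use the crossing values in layer $i$, and $\eta$ on $W$. This is a solution that falsifies $C$, which is impossible.

Second, $C$ marks no silent branch. All switches in a silent branch have control value $b$. So we may relabel its middle tuple by $\beta$ in $\sigma_\alpha$, obtaining another solution $\sigma'$ that satisfies $\rho$. The private variables of the first link take their crossing values in $\sigma'$, and those of the second link take theirs in $\sigma_\beta$. The literals of $C$ on these variables are false in both solutions.

A branch has at most $4dm^7$ picks on its twins, so it fails to be silent with probability at most $1/4$, independently of the other branches. By the two claims, the probability of a good outcome in which a fixed implied clause guards $(\rho,\eta)$ is at most $4^{-m}$. If $|\Sigma|\le2^m$, then with probability $1-o(1)$ our ordering is not covered, and Lemma 3(1) completes the proof. □

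*Proof of Theorem 3.* Part 1 follows from Lemma 1 and Theorem 1. For part 2, Lemmas 4, 5 and 6 give a trap of bounded tree-width. Apply Theorem 2, noting that disjoint unions do not increase tree-width. □

**Corollary 1** *Let $\Gamma$ be finite and $0<\varepsilon<1$. A standard randomised solver with restart interval at most $n^{1-\varepsilon}$ halts on all instances of $\mathrm{CSP}(\Gamma)$ after a polynomial expected number of conflicts if and only if $\Gamma$ has a near-unanimity polymorphism.*

The two kinds of bounded-width constraints named by Jeavons and Petke, the 0/1/all and connected row-convex relations, have ternary near-unanimity polymorphisms (Jeavons et al., 1998). They therefore lie on the polynomial side. The next example lies on the other side, and shows that our limit on the restart interval is nearly the best possible.

**Example 2** *The Horn language consisting of $x\wedge y\to z$ and the two constants has bounded width and no near-unanimity polymorphism, so Theorem 3(2) applies to it.*

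*Now suppose that the solver does not restart during its first $n$ conflicts. A state that is closed under unit propagation and has no conflict extends to a solution, by giving all remaining variables the value 0. So on a satisfiable instance every conflict is caused by the last decision, and reversing that decision gives a state that extends to a solution. Each conflict thus fixes a variable permanently, and the solver finishes after at most $n$ conflicts.*

## 6. Caterpillars and SAT-Solvers

We now restrict the constraint graph and allow arbitrary *binary* instances, whose constraints have arity at most 2. In this section the picks are the positive literals. A *caterpillar* is a tree consisting of a path and some leaves attached to it.

**Theorem 4** *Let $\mathcal G$ be a minor-closed class of graphs.*

1. *If some caterpillar is not in $\mathcal G$, then for each fixed $d$ every standard randomised solver makes a polynomial expected number of restarts on binary instances with constraint graph in $\mathcal G$ and domains of size at most $d$.*
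2. *Otherwise, for some $\delta>0$, there are satisfiable binary instances with constraint graph in $\mathcal G$, domains of size at most 8, and $n$ arbitrarily large, on which a standard randomised solver that uses DECISION learning and restarts after every conflict needs at least $2^{n^\delta}$ restarts with probability at least $1-2^{-n^\delta}$.*

The *$t$-comb* is a path on $t$ vertices with one leaf attached to each. Every caterpillar with at most $t$ vertices is a minor of it. The proof of the next lemma adapts an argument with depth-first search and Menger's theorem that Hodor, La, Micek, and Rambaud (2024) used for rooted path minors.

**Lemma 7** *For all $t$ and $d$ there is a number $s$ with the following property. If a binary instance has domains of size at most $d$, and its constraint graph $G$ has no $t$-comb minor, then every non-extendable partial assignment has a non-extendable restriction to at most $s$ variables.*

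*Proof.* Let $H$ be a connected induced subgraph of $G$ with a depth-first search tree $T$, and let $Y$ be a set of vertices outside $H$. A *tooth* is a path that starts in $H$, ends in $Y$, and has all other vertices in $H$. Let $P'$ be a binary instance on $H$, with domains of size at most $d$ and binary constraints only along edges of $H$. Let each member of $Y$ carry some unary constraints on its neighbours in $H$. Say that $Y'\subseteq Y$ *refutes* $P'$ if adding the constraints carried by $Y'$ makes $P'$ unsatisfiable.

Put $s_1=0$ and $s_t=t+d^t(s_{t-1}+1)$. We prove the following claim by induction on $t$. If $Y$ refutes $P'$, and no path descending from the root of $T$ has $t$ disjoint teeth starting on it, then some subset of $Y$ of size at most $s_t$ refutes $P'$.

If $Y$ has no neighbour in $H$, the empty set suffices, and this includes the case $t=1$. Otherwise, let $p$ be the deepest vertex whose subtree $T_p$ contains all neighbours of $Y$ in $H$, and let $R$ be the path from the root to $p$. By Menger's theorem, some set $Z$ of fewer than $t$ vertices meets every tooth starting on $R$. We select $Y\cap Z$. For each of the at most $d^t$ assignments $\zeta$ to $Z\cap H$, we select at most $s_{t-1}+1$ further members of $Y$ to rule out $\zeta$.

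If $\zeta$ itself violates a constraint, one member is enough. Otherwise some component $C$ of $H-Z$ has no solution compatible with $\zeta$ and the constraints carried by $Y$. If $C$ has no neighbour in $Y\setminus Z$, nothing further is needed.

In the remaining case $C$ avoids $R$, by the choice of $Z$, and meets $T_p$. Since $T$ is a depth-first search tree, $C$ lies in $T_v$ for some child $v$ of $p$. By the choice of $p$, some $y\in Y$ has a neighbour in $T_p\setminus T_v$, so there is a tooth from $p$ to $y$ avoiding $T_v$. Hence no path descending from $v$ has $t-1$ disjoint teeth within $T_v$ ending in $Y\setminus\{y\}$. Apply the inductive hypothesis to $T_v$ and $Y\setminus\{y\}$, using the constraints of $P'$ inside $C$ together with the unary constraints that $\zeta$ and $y$ impose on $C$. The resulting set, together with $y$, rules out $\zeta$. This proves the claim.

Now let $f$ be non-extendable, and put $Y=Dom(f)$. If $f$ violates a constraint, two variables suffice. Otherwise $Y$ refutes the instance induced on some component $H$ of $G-Y$, where each $y\in Y$ carries the constraints imposed by its value $f(y)$. A path in $H$ with $t$ disjoint teeth would give a $t$-comb minor, after shortening each tooth to start at its last vertex on the path. So the claim applies, and we may take $s=\max(2,s_t)$. □

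**Lemma 8** *There is a negative trap consisting of binary instances with domains of size at most 8 whose constraint graphs are caterpillars.*

*Proof.* Take variables $q_1,\ldots,q_m$, where the value of $q_i$ is a triple of bits $(u_i,v_i,w_i)$ and $u_1=0$. Constrain consecutive variables by $v_i=u_{i+1}$. Attach to $q_i$ a *group* of $m^3$ two-valued leaves $l_{ij}$, each constrained to equal $u_i\oplus v_i$. Attach to $q_m$ one more leaf $z$, constrained to equal $v_m$. The bits $w_i$ are unconstrained.

Let $W=\{z\}$, and let the two picks on $z$ be special. A pick is early if its time is below $m^{-2}$. With probability $1-O(1/m)$, all early picks lie in the groups and every group has one. Let $g_i$ be the value named by the first pick in group $i$. These bits are independent and uniform.

In such an outcome, the set $\rho$ of accepted early picks forces $l_{ij}=g_i$ and $z=g_1\oplus\cdots\oplus g_m$. Let $\eta$ give $z$ the opposite value. Insert the corresponding pick immediately after the early picks, where it is rejected, and insert the other special pick last. If $\Sigma$ covers this ordering, then some $C\in\Sigma$ guards $(\rho,\eta)$.

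An at-least-one clause cannot be a guard, so $C$ is negative. It has no literal on any $q_i$, because the free bit $w_i$ prevents $\rho$ from forcing the value of $q_i$. Its literals in group $i$ have the form $\neg x_{l_{ij},g_i}$. It must have such a literal for every $i$, since otherwise changing the value of group $i$ would give a solution falsifying $C$. Thus $C$ determines $(g_1,\ldots,g_m)$, and a fixed clause serves with probability at most $2^{-m}$. Taking $\gamma=1/2$ and applying Lemma 3(1) completes the proof. □

*Proof of Theorem 4.* In part 1 the class excludes some comb as a minor, so its tree-width is at most some $w$ (Robertson & Seymour, 1983). Take $s$ from Lemma 7 and put $k=s+w$. Every member $g$ of the $k$-consistency closure on at most $s$ variables is extendable. To see this, descend a tree-decomposition, at each step keeping $g$ and the values shared with the parent bag, and extending within the closure to the current bag. This never involves more than $k+1$ variables. By Lemma 7 the instance therefore has strict width $k$, and Theorem 1 applies.

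In part 2 the solver never reverses a decision, so it learns only negative clauses. Apply Theorem 2 to Lemma 8. A disjoint union of caterpillars is a subgraph of a caterpillar, so the resulting constraint graphs lie in $\mathcal G$. □

## 7. Conclusions

We have shown that, with random branching and frequent restarts, a clause-learning solver finds solutions efficiently in a much narrower range of cases than it finds refutations. Bounded width suffices for refutation. For finding solutions over a finite language, with restart interval at most $n^{1-\varepsilon}$, the exact condition is a near-unanimity polymorphism, and no choice of implied learned clauses can weaken it. For minor-closed classes of binary instances, with DECISION learning, a restart after every conflict and a fixed domain bound of at least 8, the exact condition is the exclusion of a caterpillar.

Our lower bounds do not cover activity-based branching, phase saving, or restart schedules whose intervals grow without bound. Example 2 shows that longer intervals can enlarge the class of languages that are solved efficiently. It remains open whether some restart schedule, or phase saving, allows a solver with random variable selection to find solutions in polynomial expected time whenever the language, with constants added, has bounded width.
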